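# Sharp Bounds on the Convergence Speed and Approximation Accuracy of Perturbed MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical error replaces the kernel $P$ of a Markov Chain Monte Carlo (MCMC) algorithm by a nearby kernel $\widehat P$. Existing general bounds on the spectral gap $\kappa(\widehat P)$ require the error, in $L^2$ operator norm, to be smaller than $\kappa(P)$. We determine exactly how much gap can be lost when the error is measured state by state in Hellinger angle. If the errors of the kernel and of its time reversal add up to $\epsilon$, then
$$\arcsin\sqrt{\kappa(\widehat P)}\ \ge\ \arcsin\sqrt{\kappa(P)}-\epsilon,$$
and equality can occur. The invariant measures are $O(\epsilon/\sqrt{\kappa(P)})$ apart. No reversibility, density ratio bound, operator norm bound or Lyapunov function is needed. When the time reversal is unknown, we prove a second theorem that strictly contains the operator norm results and has a sharp threshold. We apply the bounds to Metropolis–Hastings algorithms with unbounded errors in the log-density, and to Gibbs samplers.

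## 1. Introduction

An MCMC algorithm estimates the mean of a function under a target $\pi$ by averaging it along a Markov chain whose kernel $P$ leaves $\pi$ invariant. The required run length is governed by the spectral gap $\kappa(P)=1-\rho(P)^2$, where $\rho(P)$ is the norm of $P$ on the mean-zero functions in $L^2(\pi)$. In high dimension this gap is usually small.

The kernel that is actually run, $\widehat P$, often differs from $P$. This happens in two ways.

1. The target is replaced by a computable surrogate $\widehat\pi$, for instance because the likelihood involves a numerical solver.
2. The update rule itself is approximated. The invariant measure $\widehat\pi$ is then unknown and may not exist.

In both cases one wants to know how fast $\widehat P$ converges and how far $\widehat\pi$ is from $\pi$.

Cui, Dong, Jasra and Tong [5] treat these questions for reversible $P$ under the operator norm condition $\|P-\widehat P\|_\pi\le\epsilon$. Their Theorem 3.2 gives geometric convergence and a $\chi^2$ error of order $\epsilon^2$. Their Theorem 3.4 gives
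$$\kappa(\widehat P)\ge\kappa(P)-C\epsilon \tag{1.1}$$
if, in addition, $\widehat P$ is reversible and $(1+\epsilon)^{-1}\le\pi/\widehat\pi\le1+\epsilon$. The strongest results of this type that we know are due to Negrea and Rosenthal [13]. They need no density ratio bound. For $\epsilon<1-\rho(P)$ they obtain the convergence rate $\rho(P)+\epsilon$, together with
$$D_{\chi^2}(\widehat\pi\|\pi)\le\frac{\epsilon^2}{(1-\rho(P))^2-\epsilon^2},\qquad \rho(\widehat P)\le\rho(P)+\epsilon\ \text{ if $\widehat P$ is reversible}. \tag{1.2}$$

These bounds say nothing once $\epsilon$ exceeds $\kappa(P)$. Moreover, the operator norm can be infinite even when all one-step distributions are uniformly close. We improve them in two ways.

For the first scenario, Theorem 2.1 measures the error in Hellinger angle and gives the exact worst-case gap. In particular, (1.1) is replaced by
$$\kappa(\widehat P)\ge\kappa(P)-2\epsilon\sqrt{\kappa(P)},$$
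so errors of order $\sqrt{\kappa(P)}$ are tolerated. Neither kernel has to be reversible. The hypothesis of this theorem neither implies nor follows from the operator norm condition.

For the second scenario, Theorem 2.4 assumes strictly less than the operator norm condition. It contains Theorems 3.2 and 3.4 of [5], and it contains (1.2) with the same constants.

### 1.1. Related literature

Perturbation theory for Markov chains is surveyed in [17]. Bounds in total variation or Wasserstein distance rely on uniform ergodicity [12], or on contraction and Lyapunov conditions [15, 16]. They do not start from a spectral gap alone. Kim and Rao [8] show that a Metropolis kernel inherits a gap from its proposal under certain unbounded changes of the target, given drift and tail conditions.

Lin, Liu and Smith [10] and Lin, Smith and Zhao [11] show that Gibbs samplers for finite graphical models stay accurate under errors of roughly the square root of the gap. Their general theorems use spatial mixing or entropy factorization, and they concern the invariant measure. We obtain this scaling from a spectral gap alone, on general state spaces, and for the convergence speed as well. Unlike [11], we do not assume entropy factorization, and Theorem 2.1 does not control relative entropy.

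Our proofs borrow three ideas. Representing a chain by the square roots of its transition probabilities is due to Szegedy [18]; see [4] for perturbations of symmetric matrices in that setting. Multiplying test functions by $\sqrt{d\widehat\pi/d\pi}$ is standard in the perturbation theory of diffusions; see [1]. Relative form bounds are classical in operator theory [7].

### 1.2. Notations

The state space $\Omega$ is Polish, and $\delta_xP=P(x,\cdot)$. We write $\mu f$, $\operatorname{var}_\mu f$ and $\langle f,g\rangle_\mu$ for the mean, the variance and the $L^2(\mu)$ inner product. The symbol $\|\cdot\|_\mu$ denotes both the norm and the operator norm on $L^2(\mu)$. We set $D_{\chi^2}(\nu\|\mu)=\operatorname{var}_\mu(d\nu/d\mu)$, which is infinite unless $\nu\ll\mu$. We also set $\|\mu-\nu\|_V=\sup_{|f|\le V}|\mu f-\nu f|$, and $V=1$ gives $\|\cdot\|_{TV}$.

The *affinity* of two probability measures is $\int\sqrt{d\mu\,d\nu}$. Their *Hellinger angle* is
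$$\Theta(\mu,\nu)=\arccos\int\sqrt{d\mu\,d\nu}.$$
The Hellinger distance equals $2\sin(\Theta/2)$, and
$$4\sin^2(\Theta/2)\le\|\mu-\nu\|_{TV}\le2\sin\Theta. \tag{1.3}$$

If $\pi$ is invariant for $P$, the time reversal $P^*$ is defined by $\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx)$. It is the adjoint of $P$ in $L^2(\pi)$. The reversal, the gaps and the Dirichlet form of $\widehat P$ are always taken with respect to $\widehat\pi$.

### 1.3. Organization

Section 2 states the two main theorems, and Section 3 treats errors that vary with the state. Sections 4 and 5 apply the results to specific samplers. Section 6 gives examples that show sharpness. All proofs are in the appendices.

## 2. The Spectral Gap Framework

For a kernel $P$ with invariant probability measure $\pi$, let
$$\rho(P)=\sup\{\|Pf\|_\pi:\ \pi f=0,\ \|f\|_\pi\le1\},\qquad \kappa(P)=1-\rho(P)^2 .$$
This is the gap used in [5]. We also express it as an angle,
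$$\phi(P)=\arccos\rho(P)=\arcsin\sqrt{\kappa(P)}.$$
When no argument is shown, $\rho$, $\kappa$ and $\phi$ refer to the unperturbed kernel.

### 2.1. Spectral gap under Hellinger errors

**Theorem 2.1.** *Let $P$ and $\widehat P$ have invariant probability measures $\pi$ and $\widehat\pi\ll\pi$. Suppose that for $\widehat\pi$-almost every $x$,*
$$\Theta(\delta_xP,\delta_x\widehat P)\le\epsilon_1,\qquad \Theta(\delta_xP^*,\delta_x\widehat P^*)\le\epsilon_2, \tag{2.1}$$
*and put $\epsilon=\epsilon_1+\epsilon_2$.*

1. *We have $\phi(\widehat P)\ge\phi-\epsilon$. In particular, $\sqrt{\kappa(\widehat P)}\ge\sqrt\kappa-\epsilon$ and $\kappa(\widehat P)\ge\kappa-2\epsilon\sqrt\kappa$.*
2. *If $\epsilon<\phi$, then*
$$\sin\Theta(\widehat\pi,\pi)\le\frac{\sin(\epsilon/2)}{\sin(\phi/2)}\le\frac{\epsilon}{\sqrt\kappa}.$$

Thus the single number $\epsilon/\sqrt\kappa$ controls both the relative loss of gap and the bias. The first bound is attained for every $\kappa\in(0,1)$ and every $\epsilon<\phi$ (Proposition 6.1). The condition on the reversals cannot be dropped (Proposition 6.2).

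For reversible kernels the two conditions in (2.1) coincide. This gives stability of the gap in total variation, without uniform ergodicity.

**Corollary 2.2.** *Let $P$ and $\widehat P$ be reversible with respect to $\pi$ and $\widehat\pi\ll\pi$. If $\sup_x\|\delta_xP-\delta_x\widehat P\|_{TV}\le\delta$, then $\sqrt{\kappa(\widehat P)}\ge\sqrt\kappa-2\sqrt\delta$.*

Theorem 2.1 also bounds the total error of the Monte Carlo estimator, including for unbounded test functions.

**Proposition 2.3.** *In Theorem 2.1, suppose $\epsilon<\sqrt\kappa$. Let $(\widehat X_k)$ be the chain with kernel $\widehat P$ and $\widehat X_0\sim\widehat\pi$. For $f\in L^2(\pi)\cap L^2(\widehat\pi)$,*
$$\mathbb E\Big(\frac1N\sum_{k=1}^Nf(\widehat X_k)-\pi f\Big)^2\le\frac{4\operatorname{var}_{\widehat\pi}f}{N(\sqrt\kappa-\epsilon)^2}+\frac{2\epsilon^2}{\kappa-\epsilon^2}\big(\operatorname{var}_\pi f+\operatorname{var}_{\widehat\pi}f\big).$$

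### 2.2. $\chi^2$ approximation under relative errors

If $\widehat\pi$ is unknown, so is $\widehat P^*$. In that case we compare the error with the variance that one step of the exact chain removes. Define
$$\mathcal D(f)=\|f\|_\pi^2-\|Pf\|_\pi^2,\qquad \mathcal D^*(g)=\|g\|_\pi^2-\|P^*g\|_\pi^2 .$$

**Theorem 2.4.** *Let $P$ have invariant probability measure $\pi$ and gap $\kappa>0$. Let $\widehat P$ be a Markov kernel that is bounded on $L^2(\pi)$ and satisfies*
$$\langle g,(\widehat P-P)f\rangle_\pi^2\le\eta^2\,\mathcal D(f)\,\big(\mathcal D^*(g)+\kappa\,(\pi g)^2\big)\quad\text{for all } f,g\in L^2(\pi). \tag{2.2}$$
*Suppose $\eta\ge0$ and $t:=(1+\rho)\eta<1$. Put $r=\rho+\eta\kappa=1-(1-t)(1-\rho)$.*

1. *For $f\in L^2(\pi)$, we have $\operatorname{var}_\pi(\widehat P^nf)\le r^{2n}\operatorname{var}_\pi f$.*
2. *$\widehat P$ has exactly one invariant probability measure $\widehat\pi\ll\pi$, and*
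$$D_{\chi^2}(\widehat\pi\|\pi)\le\frac{t^2}{1-t^2},\qquad |(\widehat\pi-\pi\widehat P^n)f|^2\le\frac{t^2}{1-t^2}\,r^{2n}\operatorname{var}_\pi f .$$
3. *If $\widehat P$ is reversible with respect to $\widehat\pi$, then $\rho(\widehat P)\le r$ and $\kappa(\widehat P)\ge(1-t)\kappa$.*

The next result gives two ways to check (2.2).

**Proposition 2.5.**

1. *If $\|P-\widehat P\|_\pi\le\epsilon$, then (2.2) holds with $\eta=\epsilon/\kappa$.*
2. *If $D_{\chi^2}(\delta_x\widehat P\|\delta_xP)\le\epsilon^2$ for all $x$, then $\widehat P$ is bounded on $L^2(\pi)$ and (2.2) holds with $\eta=\epsilon/\sqrt\kappa$.*

In the first case, $r=\rho+\epsilon$ and $t=\epsilon/(1-\rho)$. This recovers (1.2) and [5, Theorem 3.2]. It also gives (1.1) with $C=2$.

In the second case, $t=\epsilon\cot(\phi/2)\le2\epsilon/\sqrt\kappa$. Errors of order $\sqrt\kappa$ are therefore tolerated here too, and the $\chi^2$ error is of order $\epsilon^2/\kappa$ rather than $\epsilon^2/\kappa^2$.

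## 3. Reversible Kernels with Non-uniform Errors

For reversible kernels the error need not be small at every state. Write $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$, and let
$$\gamma(P)=\inf\{\mathcal E(f)/\operatorname{var}_\pi f:\ 0<\operatorname{var}_\pi f<\infty\}$$
be the right spectral gap. If $P$ is a positive operator, for example a lazy chain, then $\kappa=\gamma(2-\gamma)$. Define the local error $h\ge0$ by
$$h(x)^2=\int_{y\ne x}\Big(\sqrt{P(x,dy)}-\sqrt{\widehat P(x,dy)}\Big)^2 .$$
Holding probabilities do not enter $h$, which is convenient for samplers with rejection.

**Theorem 3.1.** *Let $P$ be reversible with respect to a probability measure $\pi$, with $\gamma=\gamma(P)>0$. Let $\widehat P$ be reversible with respect to a nonzero $\sigma$-finite measure $\widehat\pi\ll\pi$. Suppose that*
$$\sqrt2\,\|hg\|_\pi\le a\sqrt{\mathcal E(g)}+b\,\|g\|_\pi\quad\text{for all } g\in L^2(\pi), \tag{3.1}$$
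*where $a,b\ge0$ and $b<(1-a)\sqrt\gamma$. Then $\widehat\pi$ is finite, and after normalization*
$$\sqrt{\gamma(\widehat P)}\ge(1-a)\sqrt\gamma-b,\qquad \sin\Theta(\widehat\pi,\pi)\le\frac{b}{(1-a)\sqrt\gamma}.$$

One can always take $a=0$ and $b=\sqrt2\sup h$ in (3.1). Section 4.1 uses $a>0$ to obtain a dimension-free bound.

*Remark.* Smallness of $h$ on average cannot replace (3.1). Let $\delta_xP=\pi$, and let $\widehat P$ reject every move between a set $S$ and its complement. Then $\|h\|_\pi^2\le2\pi(S)$, yet $\gamma(\widehat P)=0$ and $\|P-\widehat P\|_\pi\ge1$. With $\pi(S)=\epsilon^2$ and $V=1+2\epsilon^{-1}1_S$, this example also contradicts Proposition 3.6 in the arXiv version of [5], which we do not use.

The next theorem allows the weighted errors used in the ergodicity framework of [5, 16].

**Theorem 3.2.** *Let $P$ and $\widehat P$ be reversible with respect to probability measures $\pi$ and $\widehat\pi\ll\pi$. Let $V:\Omega\to[1,\infty)$ satisfy $PV\le BV$ and $\|\delta_xP-\delta_x\widehat P\|_V\le\epsilon V(x)$ for all $x$. Then*
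$$\rho(\widehat P)\le\rho(P)+2\sqrt{\epsilon(B+\epsilon)}.$$

Theorem 2.2 of [5] has the same closeness condition, and it bounds the rate in the $V$-norm with a loss linear in $\epsilon$. It assumes that $P$ contracts in that norm, and its constants depend on how long this takes. Theorem 3.2 needs no such contraction. In this generality the square root is unavoidable, as Section 6.1 shows.

## 4. Application: Metropolis–Hastings with Unbounded Density Errors

Let $\pi$ be a density on $\mathbb R^d$, and let $\widehat\pi\propto e^{\ell}\pi$ for a real-valued function $\ell$. For a proposal density $R$, the Metropolis–Hastings kernel moves from $x$ to $y\ne x$ with density
$$\beta(x,y)=R(x,y)\min\{1,e^{\Delta(x,y)}\},\qquad \Delta(x,y)=\log\frac{\pi(y)R(y,x)}{\pi(x)R(x,y)}.$$
The applications in [5] require $\sup|\ell|$ to be small. With Theorem 3.1, only the change of $\ell$ across one proposal matters.

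**Proposition 4.1.** *Suppose both samplers use the proposal $R$, and $\int R(x,y)(\ell(y)-\ell(x))^2dy\le\epsilon^2$ for all $x$. Then (3.1) holds with $a=0$ and $b=\epsilon/\sqrt2$.*

### 4.1. Random walk Metropolis

Here $R(x,\cdot)=N(x,s^2I_d)$. If $\ell$ is $L$-Lipschitz, Proposition 4.1 gives $b$ of order $Ls\sqrt d$. The factor $\sqrt d$ can be moved into $a$.

**Proposition 4.2.** *For random walk Metropolis with any target $\pi$, suppose $\ell$ is $L$-Lipschitz and $Ls\sqrt d\le1$. Then (3.1) holds with $a=Ls\sqrt d$ and $b=3Ls$.*

For example, let $-\log\pi$ be $m$-strongly convex with $M$-Lipschitz gradient, and take $s^2=1/(Md)$. By [2, Theorem 1], $\gamma(P)\ge c\,ms^2$ for a universal $c>0$. Hence there is a universal $C$ such that, whenever $CL<\sqrt m$,
$$\gamma(\widehat P)\ge\big(1-CL/\sqrt m\big)\gamma(P),\qquad \|\widehat\pi-\pi\|_{TV}\le CL/\sqrt m .$$
Both estimates are independent of $d$. The error $\ell$ may be unbounded and nonsmooth.

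### 4.2. Metropolis adjusted Langevin algorithm

Here $R(x,\cdot)=N(x+\frac{s^2}{2}\nabla\log\pi(x),s^2I_d)$, and the perturbed sampler uses $\nabla\log\widehat\pi$ in its proposal.

**Proposition 4.3.** *Suppose $\log\pi$ and $\ell$ are $C^1$ on $\mathbb R^d$, with $\|\nabla\log\pi\|\le G$ and $\|\nabla\ell\|\le L$. Then (3.1) holds with $a=0$ and $b=2Ls\big(\sqrt d+s(G+L)\big)$.*

The loss of gap is thus $O(L)$ on an unbounded domain, for every step size. In [5], a linear bound is obtained for bounded support and bounded $\ell$.

## 5. Application: Gibbs Samplers and Parallel Tempering

Many samplers are composed of reversible updates. The composition is generally not reversible, but its reversal applies the same updates in the opposite order. So (2.1) is easy to check, and the errors add in squares.

**Proposition 5.1.** *For $i=1,\dots,K$, let $P_i$ and $\widehat P_i$ be reversible with respect to $\pi$ and $\widehat\pi$, with $\sup_x\Theta(\delta_xP_i,\delta_x\widehat P_i)\le\theta_i$. Put $\theta=(\sum_i\theta_i^2)^{1/2}$.*

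1. *The products $P_1\cdots P_K$ and $\widehat P_1\cdots\widehat P_K$ satisfy (2.1) with $\epsilon_1=\epsilon_2=\theta$.*
2. *The averages $\frac1K\sum_iP_i$ and $\frac1K\sum_i\widehat P_i$ satisfy (2.1) with $\epsilon_1=\epsilon_2=\theta/\sqrt K$.*

For a Gibbs sampler, $\theta_i$ is the error in the $i$-th conditional distribution. Suppose $\widehat\pi\ll\pi$, and either the systematic scan has $\kappa\ge c$ or the random scan has $\kappa\ge c/K$. For that scan, Theorem 2.1 gives
$$\kappa(\widehat P)\ge\big(1-4\theta/\sqrt c\big)\kappa(P),\qquad \|\widehat\pi-\pi\|_{TV}\le4\theta/\sqrt c .$$
Each conditional may therefore have an error of order $K^{-1/2}$.

The first claim also covers parallel tempering, where an iteration is a product of reversible replica updates followed by a reversible swap.

## 6. Examples

### 6.1. Sharpness

For an acute angle $\phi$, put $p=(1-\sin\phi)/2$ and $q=1-p$. Let $P_\phi$ be the chain on $\{0,1,2,\dots\}$ that moves from $x$ to $x+1$ with probability $p$, and otherwise to $\max\{x-1,0\}$. It is reversible with respect to $\pi(x)\propto(p/q)^x$.

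**Proposition 6.1.** *We have $\phi(P_\phi)=\phi$. Let $P=P_\phi$.*

1. *For $0\le\epsilon<\phi$, the kernel $\widehat P=P_{\phi-\epsilon}$ satisfies (2.1) with $\epsilon_1=\epsilon_2=\epsilon/2$, and*
$$\phi(\widehat P)=\phi-\epsilon,\qquad \sin\Theta(\widehat\pi,\pi)=\frac{\sin(\epsilon/2)}{\sin(\phi-\epsilon/2)}.$$
2. *Some kernel $\widehat P$ in the same family satisfies (2.2) with $(1+\rho)\eta=1$ and has $D_{\chi^2}(\widehat\pi\|\pi)=\infty$.*

So the gap bound in Theorem 2.1 is exact. The accuracy bound is attained within a factor of two, and asymptotically as $\epsilon\uparrow\phi$. The condition $t<1$ in Theorem 2.4 cannot be relaxed.

This family also shows the gain over (1.1) and (1.2). Testing on $1_{\{0\}}$ gives $\|P-\widehat P\|_\pi\ge|\widehat p-p|$. Take $\epsilon=\phi/10$ and let $\phi\to0$. The operator norm is then at least of order $\phi$, while $\kappa$ is of order $\phi^2$, so (1.1) and (1.2) give nothing. In contrast, Theorem 2.1 returns the exact gap, and Theorem 2.4 applies through Proposition 2.5 with $t\to1/5$.

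Finally, take $p=\epsilon^2$ and $\widehat p=\epsilon/2$. For small $\epsilon$ the hypotheses of Theorem 3.2 hold with $V=B=1$, and $\rho(\widehat P)-\rho(P)\sim\sqrt{2\epsilon}$.

### 6.2. The role of the time reversal

It is noted in [5] that their Theorem 3.2 yields no spectral gap for $\widehat P$. In fact, no lower bound on that gap follows from its hypotheses. The example below is in the spirit of [9] and [10, Example 3.2].

**Proposition 6.2.** *There are a reversible kernel $P$ with $\kappa(P)=1/9$ and irreducible, positive recurrent kernels $\widehat P_k$, $k\ge2$, such that*
$$\sup_x\|\delta_xP-\delta_x\widehat P_k\|_{TV}\le2\cdot4^{-k},\qquad \|P-\widehat P_k\|_\pi^2\le2^{1-k},\qquad \kappa(\widehat P_k)\le4/k .$$

Hence Theorem 2.1 needs its condition on the reversals, and the third claim of Theorem 2.4 fails without reversibility.

## 7. Conclusion

The angle $\arcsin\sqrt\kappa$ decreases by at most the sum of the forward and backward Hellinger errors, and this bound is exact. When only the forward kernel is known, a relative error condition extends the operator norm theory without any loss in its constants. In both settings, one-step errors of the order of the square root of the spectral gap, measured in Hellinger angle and in $\sqrt{D_{\chi^2}}$ respectively, are compatible with fast convergence and small bias.

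## Appendix A. Proofs for the spectral gap framework

We first set up notation that is also used in Appendix B. Let $\widehat\pi\ll\pi$ be $\sigma$-finite and put $u=\sqrt{d\widehat\pi/d\pi}$, so that $\|uf\|_\pi=\|f\|_{\widehat\pi}$. For a function $f$ on $\Omega$, write $f_1(x,y)=f(x)$ and $f_2(x,y)=f(y)$.

Let $\bar P=(P+\widehat P)/2$. Let $k^2$ and $\widehat k^2$, with $k,\widehat k\ge0$, be jointly measurable densities of $P(x,\cdot)$ and $\widehat P(x,\cdot)$ with respect to $\bar P(x,\cdot)$. Define
$$H(x,dy)=\big(\widehat k(x,y)-k(x,y)\big)^2\bar P(x,dy).$$
Then
$$H(x,\Omega)=2-2\cos\Theta(\delta_xP,\delta_x\widehat P),\qquad H(x,\Omega\setminus\{x\})=h(x)^2,\qquad H(x,\cdot)\le|\delta_xP-\delta_x\widehat P|.$$

Let $\omega$ be the sum of $\pi(dx)\bar P(x,dy)$ and its image under $(x,y)\mapsto(y,x)$. Define $\psi,\widehat\psi\ge0$ by
$$\psi^2d\omega=\pi(dx)P(x,dy),\qquad \widehat\psi^2d\omega=\widehat\pi(dx)\widehat P(x,dy).$$
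We claim that
$$(\widehat\psi-u_1\psi)^2\,d\omega=\widehat\pi(dx)\,H(x,dy). \tag{A.1}$$
Indeed, the measure on the left does not depend on the choice of dominating measure. With $\pi(dx)\bar P(x,dy)$ in place of $\omega$, we have $\psi=k$ and $\widehat\psi=u_1\widehat k$, which gives (A.1).

**Proof of Theorem 2.1.** We may assume $\epsilon<\phi$. Let $f,g$ be unit vectors in $L^2(\widehat\pi)$. By invariance,
$$(uf)_1\psi,\qquad f_1\widehat\psi,\qquad g_2\widehat\psi,\qquad (ug)_2\psi$$
are unit vectors in $L^2(\omega)$. By (A.1),
$$\|f_1\widehat\psi-(uf)_1\psi\|_\omega^2=\int f(x)^2H(x,\Omega)\,\widehat\pi(dx)\le2-2\cos\epsilon_1 .$$
So the angle between the first two vectors is at most $\epsilon_1$. Exchanging $x$ and $y$ replaces the kernels by their reversals, so the angle between the last two is at most $\epsilon_2$.

The middle two vectors have inner product $\langle f,\widehat Pg\rangle_{\widehat\pi}$. The outer two have inner product $\langle uf,P(ug)\rangle_\pi$. The triangle inequality on the unit sphere gives
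$$\arccos\langle uf,P(ug)\rangle_\pi\le\arccos\langle f,\widehat Pg\rangle_{\widehat\pi}+\epsilon. \tag{A.2}$$

*Claim 1.* There is nothing to prove if $\rho(\widehat P)=0$. Otherwise fix $0<\sigma<\rho(\widehat P)$, and a unit vector $g_0$ with $\widehat\pi g_0=0$ and $\|\widehat Pg_0\|_{\widehat\pi}\ge\sigma$. Since $\widehat P1=1$ is orthogonal to $\widehat Pg_0$, every unit vector $g$ in the span of $1$ and $g_0$ satisfies $\|\widehat Pg\|_{\widehat\pi}\ge\sigma$.

This span has dimension two, so it contains a unit vector $g$ with $\pi(ug)=0$. With $f=\widehat Pg/\|\widehat Pg\|_{\widehat\pi}$,
$$\langle f,\widehat Pg\rangle_{\widehat\pi}\ge\sigma,\qquad \langle uf,P(ug)\rangle_\pi\le\rho. \tag{A.3}$$
Now (A.2) gives $\phi\le\arccos\sigma+\epsilon$. Letting $\sigma\uparrow\rho(\widehat P)$ proves the first inequality. The other two follow because the sine is increasing and 1-Lipschitz on acute angles.

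*Claim 2.* Let $\vartheta=\Theta(\widehat\pi,\pi)$. Then $\pi u=\cos\vartheta$ and $\operatorname{var}_\pi u=\sin^2\vartheta$. Taking $f=g=1$ in (A.2),
$$\cos\epsilon\le\langle u,Pu\rangle_\pi\le\cos^2\vartheta+\cos\phi\,\sin^2\vartheta .$$
Hence $\sin^2\vartheta\le(1-\cos\epsilon)/(1-\cos\phi)$, which is the first inequality. The second uses $\sin(\epsilon/2)\le\epsilon/2$ and $\sin\phi\le2\sin(\phi/2)$. ∎

**Proof of Corollary 2.2.** Let $\theta=\sup_x\Theta(\delta_xP,\delta_x\widehat P)$, and assume $\phi(\widehat P)<\phi$. Theorem 2.1 gives $\phi-\phi(\widehat P)\le2\theta$. By (1.3),
$$\sin\phi-\sin\phi(\widehat P)\le2\sin\theta\le4\sin(\theta/2)\le2\sqrt\delta .\qquad∎$$

**Proof of Proposition 2.3.** The covariance at lag $j$ is at most $\rho(\widehat P)^j\operatorname{var}_{\widehat\pi}f$. So the variance of the average is at most
$$\frac{1+\rho(\widehat P)}{1-\rho(\widehat P)}\cdot\frac{\operatorname{var}_{\widehat\pi}f}{N}\le\frac{4\operatorname{var}_{\widehat\pi}f}{N\kappa(\widehat P)}.$$
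For the bias, put $c=\pi u=\cos\vartheta$. Expanding the right side shows that
$$c\,(\widehat\pi f-\pi f)=\langle f-\pi f,\,u-c\rangle_\pi-\langle u(f-\widehat\pi f),\,1-cu\rangle_\pi .$$
Both $u-c$ and $1-cu$ have norm $\sin\vartheta$. This gives the known inequality (see [14])
$$|\widehat\pi f-\pi f|\le\tan\vartheta\,\big(\sqrt{\operatorname{var}_\pi f}+\sqrt{\operatorname{var}_{\widehat\pi}f}\big).$$
By Theorem 2.1, $\kappa(\widehat P)\ge(\sqrt\kappa-\epsilon)^2$ and $\tan^2\vartheta\le\epsilon^2/(\kappa-\epsilon^2)$. Adding the variance and the squared bias finishes the proof. ∎

**Proof of Theorem 2.4.** Norms and inner products without a subscript are those of $L^2(\pi)$.

*Claim 1.* Let $f,g$ be mean-zero unit vectors, and let $c=\min\{\|Pf\|,\|P^*g\|\}\le\rho$. Then $\langle g,Pf\rangle\le c$, and both $\mathcal D(f)$ and $\mathcal D^*(g)$ are at most $1-c^2$. By (2.2),
$$\langle g,\widehat Pf\rangle\le c+\eta(1-c^2)\le\rho+\eta\kappa=r. \tag{A.4}$$
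The second inequality holds because $2\eta\rho\le t<1$, so the middle expression increases on $[0,\rho]$. Since $\widehat P1=1$, we get $\operatorname{var}_\pi(\widehat Pf)\le r^2\operatorname{var}_\pi f$ for all $f\in L^2(\pi)$. Now iterate.

*Claim 2.* The adjoint of $\widehat P$ in $L^2(\pi)$ sends the density of $\nu$ to the density of $\nu\widehat P$. By (A.4), it is a strict contraction on the closed set of probability densities in $L^2(\pi)$. Let $w$ be its fixed point, and set $d\widehat\pi=w\,d\pi$.

For bounded $f$, the functions $\widehat P^nf-\pi\widehat P^nf$ are uniformly bounded and tend to zero in $L^2(\pi)$. So every invariant probability measure $\mu\ll\pi$ satisfies $\mu f=\lim_n\pi\widehat P^nf$. This proves uniqueness.

Put $v=w-1$ and $z=(I-P^*)v$. Since $\rho<1$, there is a mean-zero $e$ with $(I-P)e=z$. We have $\langle e,z\rangle=\langle(I-P)e,v\rangle=\langle z,v\rangle$, and therefore
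$$\mathcal D(e)=2\langle e,z\rangle-\|z\|^2=2\langle v,z\rangle-\|z\|^2=\mathcal D^*(v).$$
On mean-zero functions, $Q=PP^*$ satisfies $0\le Q\le\rho^2$. Hence
$$\mathcal D(P^*v)=\langle v,Q(I-Q)v\rangle\le\rho^2\mathcal D^*(v).$$
Let $f=e+P^*v$. Then $(I-P)f=(I-Q)v$. Since $\sqrt{\mathcal D}$ is a seminorm, $\mathcal D(f)\le(1+\rho)^2\mathcal D^*(v)$. By invariance of $\widehat\pi$,
$$\langle w,(\widehat P-P)f\rangle=\langle w,(I-P)f\rangle=\mathcal D^*(v).$$
Apply (2.2) with $g=w$, noting that $\mathcal D^*(w)=\mathcal D^*(v)$ and $\pi w=1$. This gives
$$\mathcal D^*(v)^2\le t^2\,\mathcal D^*(v)\,\big(\mathcal D^*(v)+\kappa\big).$$
Thus $\kappa\|v\|^2\le\mathcal D^*(v)\le\kappa t^2/(1-t^2)$, which is the $\chi^2$ bound. For any $F\in L^2(\pi)$ we have $(\widehat\pi-\pi\widehat P^n)F=\langle v,\widehat P^nF\rangle$, so the remaining bound follows from Claim 1.

*Claim 3.* We use a standard spectral argument, as in [6, Proposition 2.8]. Let $f$ be bounded, with $\widehat\pi f=0$ and $\|f\|_{\widehat\pi}=1$. Then $wf\in L^2(\pi)$ has mean zero. By Jensen's inequality for the spectral measure of $f$, and then Claim 1,
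$$\|\widehat Pf\|_{\widehat\pi}^{2n}\le\langle f,\widehat P^{2n}f\rangle_{\widehat\pi}=\langle wf,\widehat P^{2n}f\rangle\le\|wf\|\,r^{2n}\sqrt{\operatorname{var}_\pi f}.$$
Taking roots and letting $n\to\infty$ gives $\|\widehat Pf\|_{\widehat\pi}\le r$. By density, $\rho(\widehat P)\le r$. Finally, $1-r^2\ge(1-r)(1+\rho)=(1-t)\kappa$. ∎

**Proof of Proposition 2.5.** Since $\mathcal D^*(g)+\kappa(\pi g)^2\ge\kappa\|g\|_\pi^2$, it suffices to show that
$$\|(\widehat P-P)f\|_\pi^2\le\eta^2\kappa\,\mathcal D(f).$$
In the first case, $\widehat P-P$ annihilates constants, so the left side is at most $\epsilon^2\operatorname{var}_\pi f\le\epsilon^2\mathcal D(f)/\kappa$.

In the second case, the Cauchy–Schwarz inequality gives
$$\big((\widehat P-P)f\big)^2\le\epsilon^2\big(P(f^2)-(Pf)^2\big)$$
$\pi$-almost everywhere. The right side integrates to $\epsilon^2\mathcal D(f)$. This also proves boundedness. ∎

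## Appendix B. Proofs for reversible kernels

By reversibility, $\psi$ and $\widehat\psi$ are symmetric in $(x,y)$. Also $2\mathcal E(g)=\|(g_1-g_2)\psi\|_\omega^2$, and likewise for the Dirichlet form $\widehat{\mathcal E}$ of $\widehat P$.

**Proof of Theorem 3.1.** By (A.1) and symmetry, every measurable $f$ satisfies
$$\|1_{x\ne y}\,f_1(\widehat\psi-u_1\psi)\|_\omega=\|1_{x\ne y}\,f_2(\widehat\psi-u_2\psi)\|_\omega=\|huf\|_\pi. \tag{B.1}$$

*Finiteness and accuracy.* Fix $n\ge1$. Let $f=\min\{1,n/u\}$ and $g=uf=\min\{u,n\}$. Then
$$|g_1-g_2|\le\min\{f_1,f_2\}\,|u_1-u_2| .$$
This is clear when $u_1$ and $u_2$ are on the same side of $n$. When $u_2<n<u_1$, it reads $n-u_2\le n-nu_2/u_1$, which holds. Therefore
$$|g_1-g_2|\,\psi\le1_{x\ne y}\big(f_1|\widehat\psi-u_1\psi|+f_2|\widehat\psi-u_2\psi|\big).$$
By (B.1) and (3.1),
$$\sqrt{\mathcal E(g)}\le\sqrt2\,\|hg\|_\pi\le a\sqrt{\mathcal E(g)}+b\|g\|_\pi .$$
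Put $c=b/((1-a)\sqrt\gamma)<1$. We obtain $\operatorname{var}_\pi g\le c^2\|g\|_\pi^2$. Hence, for every $T>0$,
$$\sqrt{1-c^2}\,\|g\|_\pi\le\pi g\le T+\sqrt{\pi(u>T)}\,\|g\|_\pi .$$
Since $\widehat\pi$ is $\sigma$-finite, $u$ is finite almost everywhere, and we can choose $T$ with $\pi(u>T)<1-c^2$. Then $\|g\|_\pi$ is bounded uniformly in $n$, so $\widehat\pi$ is finite. Normalizing it and letting $n\to\infty$ gives $\sin^2\Theta(\widehat\pi,\pi)=\operatorname{var}_\pi u\le c^2$.

*Spectral gap.* Let $f\in L^2(\widehat\pi)$. Since $\pi u>0$, we may add a constant to $f$ so that $\pi(uf)=0$. This changes neither $\widehat{\mathcal E}(f)$ nor $\operatorname{var}_{\widehat\pi}f$. We have
$$(f_1-f_2)\widehat\psi-\big((uf)_1-(uf)_2\big)\psi=1_{x\ne y}\big(f_1(\widehat\psi-u_1\psi)-f_2(\widehat\psi-u_2\psi)\big).$$
By (B.1), (3.1) and the definition of $\gamma$,
$$\sqrt{\widehat{\mathcal E}(f)}\ge\sqrt{\mathcal E(uf)}-\sqrt2\,\|huf\|_\pi\ge\big((1-a)\sqrt\gamma-b\big)\|uf\|_\pi .$$
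Since $\|uf\|_\pi^2=\|f\|_{\widehat\pi}^2\ge\operatorname{var}_{\widehat\pi}f$, the claim follows. ∎

**Proof of Theorem 3.2.** Let $W=\sqrt{V_2/V_1}$, and let $J$ be the isometry of $L^2(\omega)$ that exchanges $x$ and $y$. Define maps from $L^2(\widehat\pi)$ to $L^2(\omega)$ by
$$Uf=(uf)_1W\psi,\qquad \widehat Uf=f_1W\widehat\psi .$$
From $PV\le BV$ and $\widehat PV\le(B+\epsilon)V$, both maps have norm at most $\sqrt{B+\epsilon}$. By (A.1),
$$\|(\widehat U-U)f\|_\omega^2=\int\frac{f(x)^2}{V(x)}\int V(y)H(x,dy)\,\widehat\pi(dx)\le\epsilon\|f\|_{\widehat\pi}^2 .$$
Since $W\cdot JW=1$,
$$\langle Uf,JUg\rangle_\omega=\langle uf,P(ug)\rangle_\pi,\qquad \langle\widehat Uf,J\widehat Ug\rangle_\omega=\langle f,\widehat Pg\rangle_{\widehat\pi}.$$
For unit vectors $f$ and $g$, these two numbers therefore differ by at most $2\sqrt{\epsilon(B+\epsilon)}$. Choose $f,g$ as in (A.3), whose construction used only invariance and $\widehat\pi\ll\pi$. Then let $\sigma\uparrow\rho(\widehat P)$. ∎

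## Appendix C. Verification for the sampling algorithms

Let $\alpha(z)=\min\{1,e^{z/2}\}$, with $\alpha(-\infty)=0$, so that $\sqrt\beta=\sqrt R\,\alpha(\Delta)$. Both $\alpha$ and $\log\alpha$ are $\frac12$-Lipschitz on $\mathbb R$.

**Proof of Proposition 4.1.** Here $\widehat\Delta=\Delta+\ell_2-\ell_1$. Hence
$$h(x)^2=\int R(x,y)\big(\alpha(\widehat\Delta)-\alpha(\Delta)\big)^2dy\le\epsilon^2/4 .\qquad∎$$

**Proof of Proposition 4.2.** Write $\ell(y)-\ell(x)=\mu(x)+\xi(x,y)$, where $\mu(x)$ is the mean of the left side under $R(x,\cdot)$. Then $|\mu|\le Ls\sqrt d=a\le1$. The Gaussian Poincaré inequality gives
$$\int R(x,y)\,\xi(x,y)^2dy\le L^2s^2. \tag{C.1}$$
Since $e^{z/2}-1\le\frac23z$ on $[0,1]$,
$$|\alpha(\widehat\Delta)-\alpha(\Delta)|\le\tfrac12|\xi|+\tfrac23|\mu_1|\,\alpha(\Delta).$$
Consider the symmetric measure
$$\Lambda(dx,dy)=\pi(x)\beta(x,y)\,dx\,dy=\min\{\pi(x),\pi(y)\}R(x,y)\,dx\,dy .$$
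For $g\in L^2(\pi)$, put $F=g\mu$. The last two inequalities give
$$\|hg\|_\pi\le\tfrac12Ls\|g\|_\pi+\tfrac23\|F_1\|_\Lambda. \tag{C.2}$$

We bound the last term using the positivity of Gaussian random walk Metropolis, as in [3]. Convolution with a Gaussian is positive semidefinite on $L^2(dx)$, so
$$\int F_1F_2\,d\Lambda=\int_0^\infty\!\!\iint(F1_{\pi>z})(x)\,(F1_{\pi>z})(y)\,R(x,y)\,dx\,dy\,dz\ge0 .$$
Therefore $\sqrt2\,\|F_1\|_\Lambda\le\|F_1+F_2\|_\Lambda$.

Let $\tau(x,y)$ be the point of $[-a,a]$ nearest to $\ell(y)-\ell(x)$. It is antisymmetric. Since $|\mu|\le a$, we have $|\mu_1-\tau|\le|\xi(x,y)|$ and $|\mu_2+\tau|\le|\xi(y,x)|$. Now write
$$F_1+F_2=(g_1-g_2)\tau+g_1(\mu_1-\tau)+g_2(\mu_2+\tau).$$
By (C.1) and $\beta\le R$,
$$\sqrt2\,\|F_1\|_\Lambda\le a\sqrt{2\mathcal E(g)}+2Ls\|g\|_\pi .$$
Substituting into (C.2),
$$\sqrt2\,\|hg\|_\pi\le\tfrac{2\sqrt2}{3}\,a\sqrt{\mathcal E(g)}+\Big(\tfrac1{\sqrt2}+\tfrac43\Big)Ls\|g\|_\pi ,$$
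which implies the claim. ∎

**Proof of Proposition 4.3.** With $v=\nabla\log\pi$,
$$\Delta(x,y)=\log\frac{\pi(y)}{\pi(x)}-\tfrac12\langle y-x,\,v(x)+v(y)\rangle+\tfrac{s^2}{8}\big(\|v(x)\|^2-\|v(y)\|^2\big).$$
Replacing $\log\pi$ by $\log\pi+\ell$ gives
$$|\widehat\Delta-\Delta|\le2L\|y-x\|+\tfrac{s^2}{8}(4GL+L^2).$$
Under $R(x,\cdot)$, the root mean square of $\|y-x\|$ is at most $s\sqrt d+s^2G/2$. The two proposal means differ by at most $s^2L/2$, so
$$\int\big(\sqrt{\widehat R}-\sqrt R\big)^2dy\le2-2e^{-s^2L^2/32}\le s^2L^2/16 .$$
Finally,
$$\sqrt{\widehat\beta}-\sqrt\beta=\big(\sqrt{\widehat R}-\sqrt R\big)\alpha(\widehat\Delta)+\sqrt R\,\big(\alpha(\widehat\Delta)-\alpha(\Delta)\big).$$
Minkowski's inequality then yields
$$h(x)\le Ls\Big(\tfrac14+\sqrt d+\tfrac34sG+\tfrac1{16}sL\Big)\le b/\sqrt2 .\qquad∎$$

**Proof of Proposition 5.1.** We may assume that no $\theta_i$ exceeds a right angle.

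For the products, consider the laws of the two $K$-step paths started at $x$. Integrating out one step at a time, starting with the last, shows that their affinity is at least $\prod_i\cos\theta_i$. By Cauchy–Schwarz, passing to the law of the endpoint cannot decrease the affinity.

There is nothing to prove unless $\theta$ is less than a right angle. In that range, $z\mapsto-\log\cos\sqrt z$ is convex and vanishes at zero, so it is superadditive. Hence $\prod_i\cos\theta_i\ge\cos\theta$. The same argument applies to the reversals $P_K\cdots P_1$ and $\widehat P_K\cdots\widehat P_1$.

The averages are reversible. The affinity is jointly concave, so for the averages it is at least $\frac1K\sum_i\cos\theta_i$. Since $z\mapsto\cos\sqrt z$ is convex in the relevant range, this is at least $\cos(\theta/\sqrt K)$. ∎

## Appendix D. Verification for the examples

**Proof of Proposition 6.1.** In the orthonormal basis $e_x=1_{\{x\}}/\sqrt{\pi(x)}$,
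$$P_\phi=\sqrt{pq}\,A+q\,e_0e_0^{\top},$$
where $A$ is the adjacency matrix of the half-line. The spectrum of $A$ is $[-2,2]$, and $2\sqrt{pq}=\cos\phi$.

A positive rank-one perturbation preserves the essential spectrum $[-\cos\phi,\cos\phi]$. It adds no spectrum below this interval and at most one simple eigenvalue above it. That eigenvalue must be $1$, with constant eigenfunction. Hence $\rho(P_\phi)=\cos\phi$.

*Claim 1.* Write $p=\sin^2\zeta$, where $2\zeta+\phi$ is a right angle. Then $\widehat p=\sin^2\widehat\zeta$ with $\widehat\zeta=\zeta+\epsilon/2$. The affinity of $\delta_xP$ and $\delta_x\widehat P$ is $\cos(\widehat\zeta-\zeta)=\cos(\epsilon/2)$.

The invariant measures are geometric, with ratios $\tan^2\zeta$ and $\tan^2\widehat\zeta$. Summing the series for their affinity gives
$$\sin\Theta(\widehat\pi,\pi)=\frac{\tan\widehat\zeta-\tan\zeta}{1-\tan\zeta\tan\widehat\zeta}=\frac{\sin(\widehat\zeta-\zeta)}{\cos(\widehat\zeta+\zeta)}=\frac{\sin(\epsilon/2)}{\sin(\phi-\epsilon/2)}.$$

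*Claim 2.* Take $\widehat p=\sqrt p/(\sqrt p+\sqrt q)$. Then
$$D_{\chi^2}(\delta_x\widehat P\|\delta_xP)=\frac{(\widehat p-p)^2}{pq}=\Big(\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p}\Big)^2=\tan^2(\phi/2).$$
Proposition 2.5 gives (2.2) with $(1+\rho)\eta=1$. Since $\widehat\pi(x)\propto(p/q)^{x/2}$, the sum $\sum_x\widehat\pi(x)^2/\pi(x)$ diverges. ∎

**Proof of Proposition 6.2.** Let $P$ be the chain of Section 6.1 with $p=1/3$. Then $\kappa(P)=1/9$ and $\pi(x)\propto2^{-x}$. Put $\delta=4^{-k}$, and obtain $\widehat P=\widehat P_k$ by moving mass $\delta$ from the transition $0\to0$ to the transition $0\to3k$.

The total variation bound is immediate. By Cauchy–Schwarz,
$$\|(P-\widehat P)f\|_\pi^2=\pi(0)\,\delta^2\big(f(3k)-f(0)\big)^2\le\delta^2(1+8^k)\|f\|_\pi^2\le2^{1-k}\|f\|_\pi^2 .$$

Balancing the flow between $\{0,\dots,x\}$ and its complement gives
$$\tfrac23\widehat\pi(x+1)=\tfrac13\widehat\pi(x)+\delta\,\widehat\pi(0)1_{x<3k}.$$
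Thus $\widehat\pi(x)/\widehat\pi(0)=3\delta+(1-3\delta)2^{-x}$ for $x\le3k$, and $\widehat\pi$ halves at each later step. For $2k\le x\le3k$, this ratio lies in $[3\delta,4\delta]$.

Let $S=\{x\ge2k\}$. For $k\ge2$,
$$3k\delta\,\widehat\pi(0)\le\widehat\pi(S)\le4(k+2)\delta\,\widehat\pi(0)\le\widehat\pi(0).$$
So $\widehat\pi(S)\le\frac12$ and $\operatorname{var}_{\widehat\pi}1_S\ge\frac32k\delta\,\widehat\pi(0)$. On the other hand,
$$\big(1-\rho(\widehat P)\big)\operatorname{var}_{\widehat\pi}1_S\le\langle1_S,(I-\widehat P)1_S\rangle_{\widehat\pi}=\tfrac23\widehat\pi(2k)\le\tfrac83\delta\,\widehat\pi(0).$$
Therefore $\kappa(\widehat P)\le2(1-\rho(\widehat P))\le32/(9k)\le4/k$. ∎

## References

1. S. Aida and I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.* 126, 1994.
2. C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024.
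3. P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 2005.
4. C.-F. Chiang. Sensitivity of quantum walks with perturbation. arXiv:1007.1415.
5. T. Cui, J. Dong, A. Jasra and X. T. Tong. Convergence speed and approximation accuracy of numerical MCMC. arXiv:2203.03104; *Adv. Appl. Probab.*, online 2024. Numbering follows the arXiv version.
6. M. Hairer, A. M. Stuart and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24, 2014.
7. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
8. M. Kim and V. Rao. Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381.
9. I. Kontoyiannis and S. P. Meyn. Geometric ergodicity and the spectral gap of non-reversible Markov chains. *Probab. Theory Related Fields* 154, 2012.
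10. N. Lin, Y. Liu and A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.
11. N. Lin, A. Smith and Y. Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.
12. A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.* 42, 2005.
13. J. Negrea and J. S. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. *Adv. Appl. Probab.* 53, 2021.
14. T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint, 2020.
15. G. O. Roberts, J. S. Rosenthal and P. O. Schwartz. Convergence properties of perturbed Markov chains. *J. Appl. Probab.* 35, 1998.
16. D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24, 2018.
17. D. Rudolf, A. Smith and M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251.
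18. M. Szegedy. Quantum speed-up of Markov chain based algorithms. *Proc. 45th IEEE FOCS*, 2004.
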